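# Arbitrarily small time-variation of the constraints enables escaping from all spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lavaei and Arcak proved that projected gradient flow with inertia escapes a spurious local minimum trajectory when the time variation makes a better trajectory dominant. We remove the dominance hypothesis for equality-constrained problems with a compact feasible set and sufficiently varied data. We give a condition on the constraints alone that is necessary and sufficient for reaching and tracking the global minimum of every objective, from every initial point, with one switch of the inertia. The data may move arbitrarily little and arbitrarily slowly. The condition never holds with one varying parameter, and it holds generically with two. For constant inertia and random data, we give a necessary and sufficient condition for almost sure escape. Under a curvature condition, data of amplitude $\varepsilon$ and speed $\gamma$ require an inertia of exact order $1/(\gamma\varepsilon)$, and the number of independent random data cycles needed has exact order $\varepsilon^{-4}$.

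## I. Introduction

We consider the online problem
$$
\min_{x\in\mathbb R^n} f(x,\theta(t))\quad\text{s.t.}\quad g(x,\theta(t))=0. \tag{1}
$$
Here $f$ is $C^2$, and $g$ is smooth with values in $\mathbb R^m$, $1\le m<n$. The data $\theta(t)$ lie in the ball $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le\varepsilon\}$ and move with speed at most $\gamma$. The algorithm neither chooses nor foresees them. Sequential local search with a proximal term has the continuous-time limit [1], [2]
$$
\dot x=-\frac1\alpha\,\mathcal P\nabla_xf(x,\theta)+N(x,\theta)\dot\theta, \tag{P-ODE}
$$
where $\mathcal J=\partial_xg$, $\mathcal Q=\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}$, $\mathcal P=I-\mathcal Q\mathcal J$ and $N=-\mathcal Q\,\partial_\theta g$. The only design parameter is the **inertia** $\alpha>0$.

The main result of [1], Theorem 6 there, gives sufficient conditions for escaping from one local minimum trajectory to another. The second trajectory must be *dominant*: in its moving frame, the vector field must be one-point strongly monotone, pointwise or on average, over a region containing both minima for a long enough time. This ties the objective to the size and direction of the variation. We ask instead: **For which constraints does time variation, however small and slow, allow (P-ODE) to find and track the global minimum of every objective?**

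### A. Motivating example

**Example 1.** Let $n=p=2$, $g=\frac12(\|x-\theta\|^2-1)$ and $\theta(t)=\varepsilon(\cos\omega t,\sin\omega t)$, with $0<\varepsilon<1$ and $\gamma=\varepsilon\omega$. Write $x=\theta+(\cos\phi,\sin\phi)$, and let the objective be any $2\pi$-periodic $C^2$ function $F(\phi)$. Then
$$
\dot\phi=-F'(\phi)/\alpha-\varepsilon\omega\cos(\phi-\omega t).
$$
Put $\Gamma(s)=\int_0^s\frac{\sqrt{1-\varepsilon^2}}{1+\varepsilon\cos u}\,du$. Since $\Gamma(s)-s$ is periodic, $\hat\phi=\Gamma(\phi-\omega t)+\omega t$ stays within a bounded distance of $\phi$. It satisfies
$$
\frac{d\hat\phi}{dt}=\omega\big(1-\sqrt{1-\varepsilon^2}\big)-\frac{\Gamma'(\phi-\omega t)F'(\phi)}{\alpha}\ \ge\ \frac{\gamma\varepsilon}2-\frac{\max F'}\alpha\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}.
$$
For large $\alpha$, every solution therefore goes around the circle forever, however deep the spurious minima are. Lowering $\alpha$ near the global minimum stops it there. The reason is that a closed loop of the data does not return the state to where it began, and the displacements accumulate.

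### B. Our contributions

We call the constraints *transitive* if such displacements can carry any feasible point close to any other.

1. Transitivity is necessary and sufficient for escaping to the global trajectory for every objective and initial point (Theorem 2). One switch of the inertia suffices, and it is timed from observed costs alone. Passing from large to small inertia was suggested informally in [1, Section IV-D].
2. For constant inertia and random data, we give an exact criterion for escape. It holds for transitive constraints and suitable $\alpha$ whenever the gradient is small enough outside the global basin (Theorem 3).
3. Constraints with $p=1$ are never transitive. Generic constraints with $p\ge2$ are transitive, in every dimension. So are translations of any compact connected real-analytic feasible manifold (Theorem 4).
4. We prove matching upper and lower bounds, in terms of $\varepsilon$ and $\gamma$, on the inertia and the escape time (Theorems 5 and 6).

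We use no dominance condition and no invariant region around a pair of minima. In Theorems 1–3, spurious minima may degenerate, merge or disappear.

The hypotheses here and in [1] are not nested. We need a compact feasible set, smooth constraints and sufficiently varied data. The conditions of [1] concern one given signal and also cover unconstrained problems, where small variation cannot produce an escape (Remark 5).

### C. Related work

**Escaping through time variation.** The closest results are those of [1]. Fattahi et al. [2] derived the ODE and proved escape for sinusoidally translated objectives. Their multidimensional theorem needs an amplitude exceeding the radius of the spurious wells. The paper [3] explains escapes in optimal power flow through an implicit convexification. Results such as [4], [5] concern tracking near a given KKT trajectory. Leaving the basin of a moving equilibrium is also studied as rate-induced tipping [6]. We know of no earlier guarantee for (P-ODE) that covers all objectives under arbitrarily small variation.

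**Holonomy and controllability.** The second term of (P-ODE) is parallel transport for the normal connection on a space of submanifolds, and an expression of the form (7) occurs in the curvature calculations of Michor and Mumford [7]. In robotics, the resulting drift is known as non-repeatability of pseudoinverse control [8], [9]. With $F=0$, Example 1 is the Prytz planimeter [10].

Lobry [11] proved that a generic pair of vector fields is controllable. Our fields are determined by $g$, so a separate argument is needed. We also use three standard ideas: generating brackets by oscillation [12], studying random inputs through reachable sets [13], and setting a threshold from an observation period, as in the secretary problem.

### D. Paper organization

Section II gives the assumptions and definitions. Section III introduces coordinates adapted to the moving constraints. Section IV proves the main results, Section V gives examples, and Section VI concludes.

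### E. Notation

Norms are Euclidean. We write $\mathcal M(\theta)=\{x:g(x,\theta)=0\}$, $M=\mathcal M(0)$ and $k=n-m$. The set of *states* is $E=\{(x,\theta):\theta\in\Theta,\ x\in\mathcal M(\theta)\}$. The columns of $N$ are $\nu_1,\dots,\nu_p$, and they are normal to $\mathcal M(\theta)$. The projection onto $\Theta$ is $\Pi$. A *loop* is a Lipschitz path that begins and ends at $0$.

## II. Preliminaries and Problem Formulation

### A. The global minimum trajectory

**Assumption 1.** $E$ is compact, $\mathcal J$ has full row rank on $E$, and $M$ is nonempty and connected.

**Assumption 2.** For each $\theta\in\Theta$, the function $f(\cdot,\theta)$ has a unique global minimizer $h(\theta)$ on $\mathcal M(\theta)$, and it satisfies the second-order sufficient conditions.

Both assumptions are in force throughout, and "every objective" means every $f$ satisfying Assumption 2. A path or signal is *admissible* if it is $\gamma$-Lipschitz with values in $\Theta$. An *inertia schedule* is a positive function $\alpha(t)$ with $1/\alpha$ locally integrable. Since (P-ODE) preserves $g$, solutions starting in $E$ exist for all time and are unique.

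The map $h$ is continuous by uniqueness and compactness, and hence $C^1$ by the implicit function theorem. As in [1, Lemma 2], a Taylor expansion, uniform over $\Theta$, gives $c,r>0$ with
$$
\langle x-h(\theta),\mathcal P\nabla_xf\rangle\ge c\|x-h(\theta)\|^2\quad\text{for }(x,\theta)\in E,\ \|x-h(\theta)\|\le r. \tag{2}
$$
Put
$$
\kappa=\max_E\|N\|+\max_\Theta\|Dh\|,\qquad \mathcal B=\{(x,\theta)\in E:\|x-h(\theta)\|<r\}.
$$

The *frozen flow* is $\dot x=-\mathcal P\nabla_xf$ with $\theta$ fixed. The **region of attraction** $\mathcal R$ consists of the states from which it converges to $h(\theta)$. By (2), these are the states from which it enters $\mathcal B$. Thus $\mathcal R$ is open in $E$.

The KKT states with $x\ne h(\theta)$ form a compact set by (2). This set contains the maximizers, so it is nonempty. Let $f_{\rm sp}$ be the minimum of $f$ on it, and let $f_{\min}=\min_Ef$. Uniqueness of $h$ gives $\Delta:=f_{\rm sp}-f_{\min}>0$. The frozen flow decreases $f$ and accumulates only at KKT states, so
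$$
\{z\in E:f(z)<f_{\min}+\Delta\}\subseteq\mathcal R. \tag{3}
$$

### B. Transport and data

**Transport** along a Lipschitz path $\lambda$ in $\Theta$ is the flow of $\dot x=N(x,\lambda)\dot\lambda$. It is a diffeomorphism between the feasible sets at the two endpoints. It does not depend on the parametrization, and reversing the path inverts it. The transports along loops therefore form a group acting on $M$.

**Definition 1.** The constraints are **transitive** if every orbit of this group is dense in $M$.

This property does not involve $f$, $\alpha$ or $\gamma$.

**Definition 2.** An admissible signal is **rich** if, for every admissible path $\zeta$ on an interval $[0,L]$ and every $\eta>0$, there are arbitrarily large $t_1$ with $\sup_{s\le L}\|\theta(t_1+s)-\zeta(s)\|\le\eta$.

**Definition 3.** A random admissible signal has **full support** if, for every such $\zeta$ and $\eta$, there is $q>0$ with the following property. At each integer time $l$ with $\|\theta(l)-\zeta(0)\|\le\eta$, the event $\sup_{s\le L}\|\theta(l+s)-\zeta(s)\|\le2\eta$ has probability at least $q$ given the past.

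For an example with any initial value, put $\theta(l+s)=\Pi(\theta(l)+w_l(s))$ for $s\in[0,1]$. Take the $w_l$ independent, with a common law charging every open set of $\gamma$-Lipschitz paths from $0$. Definition 3 holds because $\Pi$ is nonexpansive.

A signal with full support is almost surely rich. To see this, prefix $\zeta$ with segments from the points of a finite net of $\Theta$, and apply the conditional Borel–Cantelli lemma. Countably many pairs $(\zeta,\eta)$ suffice.

### C. The switching rule

**Definition 4.** Given $\alpha_+,\alpha_-,\tau,\delta>0$, the **one-switch rule** uses $\alpha=\alpha_+$ until the time
$$
\sigma=\inf\Big\{t\ge\tau:\ f(x(t),\theta(t))\le\delta+\min_{s\le\tau}f(x(s),\theta(s))\Big\},
$$
and $\alpha=\alpha_-$ afterwards.

## III. Change of Variables

Let $\Phi_\theta:M\to\mathcal M(\theta)$ be transport along the ray from $0$ to $\theta$. The substitution $x=\Phi_\theta(y)$ identifies $E$ smoothly with $M\times\Theta$. It turns (P-ODE) into
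$$
\dot y=-\frac1\alpha V(y,\theta)+\sum_iA_i(y,\theta)\dot\theta_i . \tag{4}
$$
The $A_i$ are smooth and $V$ is $C^1$. Also $V(y,0)=\nabla_MF(y)$, the gradient on $M$ of $F=f(\cdot,0)$.

Transport is generated by the vector fields $X_i=\partial_{\theta_i}+\nu_i$ on $E$. Call a field *vertical* if its $\theta$-component is zero. The bracket $[X_i,X_j]$ is vertical. Its restriction to $M$ is the **curvature field** $\Omega_{ij}$.

**Lemma 1.** We have
$$
\sum_i\theta_iA_i(y,\theta)=0, \tag{5}
$$
$$
\sum_iA_i\dot\theta_i=\frac12\sum_{i<j}\Omega_{ij}(y)(\theta_i\dot\theta_j-\theta_j\dot\theta_i)+O(\|\theta\|^2\|\dot\theta\|), \tag{6}
$$
and the same remainder bound holds for each derivative in $y$. For $w$ tangent to $\mathcal M(\theta)$,
$$
\langle[X_i,X_j],w\rangle=\langle\nu_i,D_w\nu_j\rangle-\langle\nu_j,D_w\nu_i\rangle. \tag{7}
$$

*Proof.* Transport along a ray keeps $y$ constant, which is (5). Expanding (5) to second order at $\theta=0$ gives $A_i=0$ and $\partial_iA_j=-\partial_jA_i$ there. In the new coordinates $X_i=\partial_{\theta_i}+A_i$, so $\Omega_{ij}=2\partial_iA_j(\cdot,0)$. Taylor's formula gives (6).

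Extend $w$ to a vertical field $W$, and regard $x$ as a function on $E$, so that $X_ix=\nu_i$. Apply $X_i$ to $\langle\nu_j,Wx\rangle=0$. Since $[X_i,W]$ is vertical and $\nu_j$ is normal, we obtain $\langle X_i\nu_j,w\rangle=-\langle\nu_j,D_w\nu_i\rangle$. Now (7) follows from $[X_i,X_j]x=X_i\nu_j-X_j\nu_i$. ∎

The next lemma shows that close signals give close solutions even if their velocities differ.

**Lemma 2.** Let $Y:E\to\mathbb R^n$ be Lipschitz. Let $\theta,\lambda:[0,L]\to\Theta$ be $1$-Lipschitz with $\sup\|\theta-\lambda\|\le\eta$. Suppose that $(x,\theta)$ and $(\bar x,\lambda)$ lie in $E$ and solve
$$
x'=Y(x,\theta)+N(x,\theta)\theta'+\xi,\qquad \bar x'=Y(\bar x,\lambda)+N(\bar x,\lambda)\lambda'.
$$
Then
$$
\sup\|x-\bar x\|\le C\big(\|x(0)-\bar x(0)\|+\eta+\sup\|\xi\|\big),
$$
where $C$ depends only on $g,\varepsilon,L$ and on bounds for $Y$ and its Lipschitz constant.

*Proof.* Subtract the integral equations. Split the difference of the transport terms as
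$$
\int_0^s\big(N(x,\theta)-N(\bar x,\lambda)\big)\theta'+\int_0^sN(\bar x,\lambda)(\theta-\lambda)'.
$$
The first integrand and the difference of the $Y$ terms are $O(\|x-\bar x\|+\eta)$. The second integral is $O(\eta)$ by integration by parts, because $N(\bar x,\lambda)$ is Lipschitz in time. Apply Gronwall's inequality. ∎

## IV. Main Results

### A. Jumping

For transitive constraints, one data loop takes every solution past every state.

**Theorem 1 (Jumping without dominance).** Suppose that the constraints are transitive, and let $\rho>0$. There are a $1$-Lipschitz loop $\lambda:[0,L]\to\Theta$ and constants $\eta,K>0$, depending only on $g,\varepsilon,\rho$, with the following property. Suppose that an admissible signal and a solution of (P-ODE) satisfy
$$
\|\theta(t)-\lambda(\gamma(t-t_1))\|\le\eta,\qquad \|\mathcal P\nabla_xf\|\le G,\qquad\alpha\ge KG/\gamma
$$
on the window $[t_1,t_1+L/\gamma]$. Then, during this window, $(x(t),\theta(t))$ passes at distance less than $\rho$ from every point of $E$.

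*Proof.* Let $y\in M$ and $z=(x,\vartheta)\in E$. By transitivity, some loop followed by the ray to $\vartheta$ transports $y$ to a state at distance less than $\rho/2$ from $z$. The same path works for all pairs near $(y,z)$. By compactness, finitely many paths serve all of $M\times E$.

Let $\lambda$ run through these paths in turn, each followed by its reversal. Every reversal undoes the preceding transport. Hence the transport of any $y$ along $\lambda$ passes within $\rho/2$ of every $z$.

Let $y$ be the coordinate of $x(t_1)$ in (4). Since $\|\theta(t_1)\|\le\eta$, we have $\|x(t_1)-y\|=O(\eta)$. Apply Lemma 2 in the time $s=\gamma(t-t_1)$, with $\bar x(0)=y$, $Y=0$ and $\xi=-\mathcal P\nabla_xf/(\alpha\gamma)$. The two states differ by $O(\eta+1/K)$. This is less than $\rho/2$ for small $\eta$ and large $K$. ∎

### B. Tracking

Part (a) below is a form of [1, Theorem 5].

**Lemma 3.** The following statements hold for constant $\alpha$, uniformly over admissible signals.

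(a) If $\alpha\kappa\gamma<cr$, a solution that is in $\mathcal B$ at time $T$ stays there and satisfies
$$
\|x(t)-h(\theta(t))\|\le re^{-c(t-T)/\alpha}+\alpha\kappa\gamma/c,\qquad t\ge T. \tag{8}
$$

(b) For each compact $S\subseteq\mathcal R$ there is $T_S$ such that, for all small $\alpha$, a solution in $S$ at time $t_1$ is in $\mathcal B$ at time $t_1+\alpha T_S$.

*Proof.* Put $e=x-h(\theta)$. By (2), $\frac d{dt}\|e\|\le-\frac c\alpha\|e\|+\kappa\gamma$ almost everywhere while $\|e\|\le r$. This gives (a).

The states that the frozen flow takes into $\mathcal B$ by a given time form an open set. These sets increase to $\mathcal R$. So at some time $T_S$ the frozen flow maps $S$ onto a compact subset of $\mathcal B$. In the time $(t-t_1)/\alpha$, the equation for $(x,\theta)$ is an $O(\alpha\gamma)$ perturbation of the frozen flow. Gronwall's inequality gives (b). ∎

### C. Escaping

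**Theorem 2 (Necessary and sufficient condition for escaping).** Fix $g$, $\varepsilon$ and $\gamma>0$. The following statements are equivalent.

(a) The constraints are transitive.

(b) For every objective, every $\delta\in(0,\Delta/2)$, all large $\alpha_+$ and all small $\alpha_-$, the one-switch rule has the following property. For every rich signal and all large $\tau$, there is $T$ such that **every** solution with $x(0)\in\mathcal M(\theta(0))$ lies in $\mathcal B$ for $t\ge T$ and satisfies (8) with $\alpha=\alpha_-$.

(c) For every objective and every $x(0)\in M$, some admissible signal with $\theta(0)=0$ and some inertia schedule bring the solution into $\mathcal R$.

*Proof.* **(a) implies (b).** Choose $\rho$ so that $f\le f_{\min}+\delta$ at all states within $\rho$ of a minimizer of $f$ on $E$. Take $\lambda,\eta,K$ from Theorem 1, and let
$$
\alpha_+\ge K\max_E\|\mathcal P\nabla_xf\|/\gamma .
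$$
Call a window good if the signal follows $\lambda$ there within $\eta$. A solution that uses $\alpha_+$ throughout a good window attains a cost at most $f_{\min}+\delta$ in it.

By richness, good windows occur arbitrarily late. Let $\tau$ exceed the end of one of them. The threshold in Definition 4 then lies in $[f_{\min}+\delta,f_{\min}+2\delta]$, for every initial point. Let $T_1$ be the end of a good window that starts after $\tau$. Every solution has $\sigma\le T_1$.

At time $\sigma$ the state belongs to the compact set $S=\{f\le f_{\min}+2\delta\}$, and $S\subseteq\mathcal R$ by (3). Lemma 3 gives the claim with $T=T_1+\alpha_-T_S$.

**(b) implies (c).** Rich signals starting at $0$ exist by Section II-B.

**(c) implies (a).** Suppose that an orbit has closure $Z\ne M$. Choose a smooth function $F$ on $M$ that is constant near $Z$ and has a unique, nondegenerate global minimizer outside $Z$. Define $f(\Phi_\theta(y),\theta)=F(y)$ and extend $f$ smoothly off $E$. Assumption 2 holds.

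Any path from $0$ can be closed to a loop by a ray, which does not change $y$. Hence transport from a point of $Z$ keeps $y$ in $Z$. The projected gradient vanishes at all these states. By uniqueness, the solution from a point of $Z$ equals the transport for every signal and schedule. It stays at spurious local minima and never enters $\mathcal R$. ∎

**Remark 1.** No schedule that is independent of the state achieves (b). Its flow maps $\mathcal M(\theta(0))$ onto $\mathcal M(\theta(T))$, which contains points outside the tracking ball. One switch is therefore the least possible. The proof also uses only two occurrences of one loop, so it covers a suitable periodic signal and all admissible signals uniformly close to it.

We next keep the inertia constant, as in [1]. Let
$$
G_0=\max_{E\setminus\mathcal R}\|\mathcal P\nabla_xf\|
$$
be the largest slope outside the global basin.

**Theorem 3 (Escaping with constant inertia).** Let $\alpha\kappa\gamma<cr$. The following statements are equivalent.

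(i) Each KKT state with $\theta=0$ can be brought into $\mathcal R$ by some admissible signal.

(ii) For every signal with full support and every feasible initial point, the solution almost surely enters $\mathcal B$ and then satisfies (8).

When they hold, the entrance time has an exponential tail, uniformly in the initial point. For transitive constraints they hold whenever
$$
KG_0\le\alpha\gamma<cr/\kappa, \tag{9}
$$
where $K$ is the constant of Theorem 1 for $\rho=r/(1+\kappa)$.

*Proof.* Signals with full support starting at $0$ exist, so (ii) implies (i).

Let $\mathcal C$ be the set of states that some admissible path brings into $\mathcal B$. Constant paths show that $\mathcal R\subseteq\mathcal C$. Let $z=(x,\vartheta)\in\mathcal C$, with path $\zeta$. By Lemma 2, there are $\eta>0$ and a neighborhood $U$ of $z$ from which every admissible signal within $2\eta$ of $\zeta$ leads into $\mathcal B$. Shrink $U$ so that its data values $\vartheta'$ are within $\eta$ of $\vartheta$. The path $\Pi(\zeta+\vartheta'-\vartheta)$ is such a signal. Thus $U\subseteq\mathcal C$, and $\mathcal C$ is open.

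Assume (i). From any state, move the data to $0$ and hold them there. The solution accumulates at KKT states, so it enters the open set $\mathcal C$. Hence $\mathcal C=E$.

Cover $E$ by finitely many of the neighborhoods $U$. Definition 3 and Lemma 3(a) give an integer $L$ and $q>0$ such that, given the past at any integer time, the state is in $\mathcal B$ after $L$ more units with probability at least $q$. The probability of not having entered by time $lL$ is at most $(1-q)^l$. This proves (ii) and the tail bound.

Finally, assume transitivity and (9). Start at any state with $\theta=0$, and let the data follow the loop of Theorem 1. If the solution avoided $\mathcal R$, that theorem would apply with $G=G_0$. The solution would then pass within $\rho$ of $(h(0),0)$. At that time $\|x-h(\theta)\|<(1+\kappa)\rho=r$, a contradiction. Thus (i) holds. ∎

**Remark 2.** Condition (9) compares only slopes. It does not restrict the number or arrangement of the spurious minima. To see this, suppose that $\max_\theta f(h(\theta),\theta)<\ell<f_{\rm sp}$ for some $\ell$, as is the case for small $\varepsilon$. Shrink $r$ so that $f\le\ell$ on $\mathcal B$. Compose $f$ with a smooth function whose derivative is positive, equal to $1$ below $\ell$, and very small above $f_{\rm sp}$. This preserves all minimizers, their basins, and $c,r,\kappa,K$. It makes $G_0$ arbitrarily small, so (9) can be met.

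### D. Transitive constraints

We use the Chow–Rashevskii theorem [14]: if smooth vector fields and their iterated brackets span the tangent space at $z$, then concatenations of their forward and backward flows reach a neighborhood of $z$.

Suppose that the $X_i$ have this property at $z=(\Phi_\vartheta(y),\vartheta)$, with $\|\vartheta\|<\varepsilon$. Going out and back along the ray to $\vartheta$ shows that the orbit of $y$ contains a neighborhood of $y$. If every $y$ has such a $\vartheta$, all orbits are open. Since $M$ is connected, there is then only one orbit.

**Theorem 4 (Two parameters are necessary and generically sufficient).**

(a) If $p=1$, the constraints are not transitive.

(b) Let $p\ge2$, and let $\chi$ be smooth, compactly supported and equal to $1$ near $M$. Put
$$
g_{a,b}(x,\theta)=g(x,\theta)+\chi(x)\big[\theta_1a(\theta_1)+\theta_2b(x,\theta_1)\big].
$$
Here $a$ and $b$ are $\mathbb R^m$-valued polynomials, $\deg a\le k$, and $b$ is affine in $x$ and of degree at most $2k$ in $\theta_1$. For almost every $a$, and then for almost every $b$, the constraints $g_{a,b}$ are transitive for all small $\varepsilon>0$.

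(c) If $p=n$ and $g(x,\theta)=\bar g(x-\theta)$ with $\bar g$ real-analytic, the constraints are transitive for every $\varepsilon>0$.

*Proof.* **(a)** By (5), $A_1=0$. Every loop therefore acts as the identity, while $\dim M\ge1$.

**(b)** The perturbation does not change $M$. By compactness, for small $\varepsilon$ it preserves Assumption 1, and all feasible points lie where $\chi=1$.

*Step 1: choice of $a$.* Write $a(s)=\sum_ja_js^j$. For $y\in M$,
$$
\partial_{\theta_1}^jg_{a,b}(y,0)=\partial_{\theta_1}^jg(y,0)+j!\,a_{j-1},\qquad1\le j\le k+1. \tag{10}
$$
The coefficients for which all these vectors vanish at some $y$ form a smooth image of $M$ in $\mathbb R^{m(k+1)}$. This is a null set. Fix $a$ outside it.

*Step 2: choice of $b$.* For small $s_0$, let $\Sigma$ be the manifold of feasible pairs $(x,se_1)$ with $|s|<s_0$. It has dimension $k+1$. Neither $\Sigma$ nor the restrictions of $\mathcal Q$, $\nu_1$ and $X_1$ to it depend on $b$. On $\Sigma$, the contribution of $b$ to $\nu_2$ is $-\mathcal Qb$. Define vertical fields
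$$
B_0=[X_1,X_2],\qquad B_{j+1}=[X_1,B_j].
$$
By (7), and since $X_1$ is tangent to $\Sigma$, their restrictions to $\Sigma$ are affine in $b$.

Fix $z=(x_*,s_*e_1)\in\Sigma$ with $\nu_1(z)\ne0$. We claim that
$$
b\longmapsto(B_0(z),\dots,B_{2k}(z)) \tag{11}
$$
is onto the $(2k+1)$-tuples of vertical vectors. Let $v$ be vertical at $z$, let $0\le j\le2k$, and put $u=-\mathcal J(z)\nu_1(z)$. Then $-\mathcal Q(z)u=\nu_1(z)$. Add to $b$ the polynomial
$$
(s-s_*)^j\langle v,x-x_*\rangle u.
$$
By (7), $B_0$ changes by $(s-s_*)^jY$, where $Y$ is vertical and $Y(z)=\|\nu_1(z)\|^2v$. Since $X_1s=1$, the vectors $B_i(z)$ with $i<j$ are unchanged, and $B_j(z)$ changes by $j!\,\|\nu_1(z)\|^2v$. This triangular structure proves the claim.

The $k\times(2k+1)$ matrices of rank less than $k$ form finitely many manifolds, each of codimension at least $k+2$. This exceeds $\dim\Sigma$. By the parametric transversality theorem [15], for almost every $b$ the tuple in (11) misses these manifolds at every point of $\Sigma$ where $\nu_1\ne0$. At all such points the $B_j$ span the vertical space. Together with the $X_i$, they span the whole tangent space.

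*Step 3: every ray meets such a point.* Let $y\in M$ and let $\varepsilon\le s_0$ be small. Suppose that $\nu_1$ vanished along $(\Phi_{se_1}(y),se_1)$ for $0\le s<\varepsilon$. Then $\Phi_{se_1}(y)=y$, so $g_{a,b}(y,se_1)=0$ for these $s$. All vectors in (10) would vanish, contrary to Step 1. The observation before the theorem now gives transitivity.

**(c)** Use the coordinates $(e,x)=(x-\theta,x)$, which identify the interior of $E$ with an open subset of $M\times\mathbb R^n$. The $X_i$ span exactly the vectors whose $x$-component is normal to $M$ at $e$. This distribution contains $(w(e),0)$ for each tangent field $w$ on $M$, and it contains $(0,\nabla\bar g_i(e))$. Their brackets include
$$
\big(0,\ D_{w_1}\cdots D_{w_j}\nabla\bar g_i(e)\big),\qquad j\ge0.
$$
Suppose that $v\in\mathbb R^n$ is orthogonal to all these second components at one point. The analytic functions $\langle v,\nabla\bar g_i\rangle$ on $M$ vanish there to infinite order, so they vanish identically. Thus $v$ is tangent to $M$ everywhere. It is also normal at a maximizer of $\langle v,\cdot\rangle$ on $M$, so $v=0$. The brackets therefore span everywhere. ∎

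**Remark 3.** Part (b) also applies within the model $\bar g(x)=\theta$ of [2], when $m\ge2$. For small $a,b$, the equation $g_{a,b}=0$ can be solved for $\theta$ near $M\times\{0\}$. This gives a nearby constraint of the same form, and transport depends only on the feasible sets.

### E. Sharp bounds on the inertia and the escape time

We now fix $f$ and $g$ and let $\varepsilon\to0$. Constants in this subsection do not depend on $\varepsilon$ or $\gamma$. Call the constraints **fully curved** if the $\Omega_{ij}(y)$ span $T_yM$ at every $y$. They are then transitive for every $\varepsilon$. Section V gives two general classes.

Let $\Delta_0$ be the value of $\Delta$ for $\Theta=\{0\}$, and fix $\delta\in(0,\Delta_0/2)$. By compactness and (2), $\liminf_{\varepsilon\to0}\Delta\ge\Delta_0$. We can therefore fix $\rho>0$ such that, for small $\varepsilon$,
$$
2\delta<\Delta,\qquad f\le f_{\min}+\delta\ \text{ whenever }\|y-h(0)\|\le3\rho. \tag{12}
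$$

For the lower bounds, let $\bar y\ne h(0)$ be a nondegenerate local minimizer of $F=f(\cdot,0)$ on $M$. Choose $c_1,d>0$ with
$$
\langle y-\bar y,\nabla_MF(y)\rangle\ge c_1\|y-\bar y\|^2\quad\text{for }\|y-\bar y\|\le3d. \tag{13}
$$
Let $\mathcal W$ be the set of states with $\|y-\bar y\|\le2d$.

**Theorem 5 (Order of the inertia).** There are $k_0,K_0>0$ such that the following hold for small $\varepsilon$.

(a) $\mathcal W$ is disjoint from $\mathcal R$. No solution leaves $\mathcal W$ under any admissible signal and any schedule with $\alpha(t)\le k_0/(\gamma\varepsilon)$. If $p=1$, no solution leaves it under any schedule.

(b) For fully curved constraints, Theorem 2(b) holds, with this $f$ and $\delta$, for every $\alpha_+\ge K_0/(\gamma\varepsilon)$.

*Proof.* **(a)** By (13), there is $\mu>0$ such that $\langle y-\bar y,V(y,\theta)\rangle\ge\mu$ for $d\le\|y-\bar y\|\le3d$ and small $\varepsilon$. On this annulus, (4) and (6) give
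$$
\frac12\frac{d}{dt}\|y-\bar y\|^2\le-\frac\mu\alpha+C\gamma\varepsilon.
$$
Take $k_0=\mu/C$. The last term is absent when $p=1$, and also for the frozen flow. Since $\|h(0)-\bar y\|>3d$, the state $(h(\theta),\theta)$ lies outside $\mathcal W$ for small $\varepsilon$. Hence $\mathcal W\cap\mathcal R=\emptyset$.

**(b)** The flows of the $\pm\Omega_{ij}$ connect any two points of $M$. The covering and reversal argument of Theorem 1 gives one finite sequence of these flows that takes every initial point within $\rho$ of $h(0)$ at some stage. This sequence does not depend on $\varepsilon$.

Replace a flow of $\pm\Omega_{ij}$ of duration $s_*$ by the following data path, run at speed $\gamma$. Go along a ray to $\varepsilon e_i$, rotate in the $(i,j)$-plane through the angle $\pm2s_*/\varepsilon^2$, and return along a ray.

On the circular part, use the time $s=\gamma\varepsilon t/2$. Equations (4) and (6) become
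$$
\frac{dy}{ds}=\pm\Omega_{ij}(y)+O(\varepsilon)+O\Big(\frac1{\alpha_+\gamma\varepsilon}\Big).
$$
On the rays, (5) shows that $y$ moves by $O(\varepsilon/(\alpha_+\gamma))$. By Gronwall's inequality the total error is $O(\varepsilon+1/K_0)$. For large $K_0$ and small $\varepsilon$, every solution thus has $\|y-h(0)\|<2\rho$ at some time.

Apply Lemma 2 with $Y=-\mathcal P\nabla_xf/(\alpha_+\gamma)$. It gives $\|y-h(0)\|<3\rho$ at that time for all signals close enough to this loop, uniformly in $\alpha_+\ge K_0/(\gamma\varepsilon)$. By (12), this loop can be used to define good windows in the proof of Theorem 2. ∎

To measure time, let the data consist of independent cycles:
$$
\theta(t)=\varepsilon u_l(\gamma t/\varepsilon-l),\qquad l\le\gamma t/\varepsilon\le l+1.
$$
The $u_l$ are independent copies of a random $1$-Lipschitz loop $u$ on $[0,1]$. Assume that the law of $u$ is invariant under time reversal. Assume also that the signed areas
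$$
a_{ij}(u)=\frac12\int_0^1(u_i\,du_j-u_j\,du_i),\qquad i<j,
$$
have a nonsingular second-moment matrix. Write $y_l=x(l\varepsilon/\gamma)\in M$.

**Theorem 6 (Order of the escape time).** There are $C,K_1>0$ such that the following hold for small $\varepsilon$ and all $l\ge1$.

(a) If $y_0=\bar y$, then $\mathbb P\big((y_l,0)\in\mathcal R\big)\le Cl\varepsilon^4$ for every schedule that does not depend on future data.

(b) Suppose that the constraints are fully curved. Use the one-switch rule with $\alpha_+\ge K_1/(\gamma\varepsilon^3)$, $\tau=l\varepsilon/\gamma$ and small $\alpha_-$. From any initial point, with probability at least $1-4e^{-l\varepsilon^4/C}$, the solution lies in $\mathcal B$ and satisfies (8) for all $t\ge T=3\tau$.

*Proof.* Let $H_s$ be transport, in the coordinate $y$, along the first fraction $s$ of a cycle. Put $H=H_1$ and $\Omega_u=\sum_{i<j}a_{ij}(u)\Omega_{ij}$. Lemma 4 in the Appendix shows that $H_s$ is within $O(\varepsilon^2)$ of the identity in $C^1$. It also shows that, for smooth $\psi$,
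$$
\mathbb E\,\psi(Hy)=\psi(y)+\varepsilon^4\mathcal L\psi(y)+O(\varepsilon^5),\qquad\mathcal L\psi=\tfrac12\mathbb E[\Omega_u^2\psi]. \tag{14}
$$
During cycle $l$, put $z(s)=H(H_s^{-1}(y(s)))$. Then $z(0)=Hy_l$ and $z(1)=y_{l+1}$. By (4),
$$
\frac{dz}{ds}=-\frac\varepsilon{\gamma\alpha}\big(\nabla_MF(z)+O(\varepsilon)\big). \tag{15}
$$

**(a)** Let $\psi$ be a smooth nondecreasing function of $\|y-\bar y\|$, equal to $0$ up to $d$ and to $1$ from $2d$ on. By (13) and (15), $\psi(z(s))$ is nonincreasing for every schedule. Hence $\psi(y_{l+1})\le\psi(Hy_l)$.

Since $y_l$ is independent of $u_l$, equation (14) gives $\mathbb E\psi(y_l)\le Cl\varepsilon^4$. By Theorem 5(a), $\psi(y)=1$ whenever $(y,0)\in\mathcal R$.

**(b)** Let $U$ be the open $\rho$-neighborhood of $h(0)$ in $M$. Choose a smooth $\psi_0$ with no critical point outside $U$. Such a function is obtained from a Morse function by moving its finitely many critical points into $U$ with a diffeomorphism.

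Full curvature and the moment condition give $\mathbb E(\Omega_u\psi_0)^2\ge c_2>0$ on $M\setminus U$. Moreover,
$$
\mathcal Le^{\beta\psi_0}=e^{\beta\psi_0}\Big(\beta\mathcal L\psi_0+\tfrac12\beta^2\,\mathbb E(\Omega_u\psi_0)^2\Big).
$$
For large $\beta$, a positive multiple $\psi$ of $e^{\beta\psi_0}$ therefore has $\mathcal L\psi\ge3$ on $M\setminus U$.

Consider the Markov chain $(y_l)$ with constant inertia $\alpha_+$. By (15), $y_{l+1}=Hy_l+O(\varepsilon^4/K_1)$. For large $K_1$ and small $\varepsilon$, the conditional mean increment of $\psi(y_l)$ is thus at least $\varepsilon^4$ outside $U$.

Optional stopping bounds the mean hitting time of $U$ by $\varepsilon^{-4}\max\psi$, from any point. By Markov's inequality and the Markov property, the chain avoids $U$ for $l$ cycles with probability at most $2e^{-l\varepsilon^4/C}$.

With the stated probability, the chain visits $U$ in both $[0,\tau]$ and $[\tau,2\tau]$. By (12), the rule then switches by time $2\tau$, at a state in $S=\{f\le f_{\min}+2\delta\}\subseteq\mathcal R$. Apply Lemma 3, with $\alpha_-$ small enough that $\alpha_-T_S\le\varepsilon/\gamma$. ∎

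### F. Discussions

**Remark 4.** The bounds are sharp in $\varepsilon$ and $\gamma$ for a fixed problem. Their constants may be very large in high dimension, and we make no claim of polynomial complexity in $n$.

**Remark 5.** If the constraints are absent or independent of the data, then $y=x$ and $A_i=0$. The proof of Theorem 5(a) shows that every nondegenerate local minimum then traps the flow under small variation, for every schedule. Escape under arbitrarily small variation is therefore possible only through moving constraints.

## V. Examples

Both examples are fully curved, so Theorems 2, 5 and 6 apply to them for every objective.

**Example 2 (Fluctuating coefficients).** Take any constraint $\bar g(x)=0$ with a compact, connected, regular feasible set. Add $\theta_0+\sum_{j=1}^n\theta_jx_j$ to its first component, with a cutoff away from $M$. On $M$ we have $\nu_0=-\mathcal Qe_1\ne0$ and $\nu_j=x_j\nu_0$. By (7),
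$$
\Omega_{0j}=\|\nu_0\|^2\,\mathcal Pe_j.
$$
These fields span every tangent space.

**Example 3 (Translated constraints).** Let $g=\bar g(x-\theta)$, where $M$ lies in a sphere about the origin. This includes spheres, products of spheres and connected Stiefel manifolds. Here $N=I-\mathcal P$.

Fix $y_*\in M$ and $v,w\in T_{y_*}M$. The position vector is normal, so $\langle y,N(y)v\rangle=\langle y,v\rangle$ on $M$. Differentiating at $y_*$, where $Nv=0$, gives $\langle y_*,D_w(Nv)\rangle=\langle w,v\rangle$. By (7),
$$
\sum_{i,j}(y_*)_iv_j\,\Omega_{ij}(y_*)=v.
$$
Hence the curvature fields span $T_{y_*}M$.

## VI. Conclusion

On a compact feasible set, the constraints alone decide whether time variation can lead projected gradient flow to the global minimum of every objective. The exact condition is transitivity, which holds generically once two parameters vary. For fully curved constraints, the necessary inertia has order $1/(\gamma\varepsilon)$, and escape takes on the order of $\varepsilon^{-4}$ random cycles. It remains open to find these orders when higher brackets are needed, and to treat inequality constraints.

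## Appendix

**Lemma 4.** In the setting of Theorem 6, $H_s$ and $H_s^{-1}$ are within $O(\varepsilon^2)$ of the identity in each $C^j$ norm, uniformly in $s$ and $u$. Moreover, (14) holds uniformly on $M$.

*Proof.* By (6), $H_s$ is generated by
$$
\frac{\varepsilon^2}2\sum_{i<j}\Omega_{ij}(u_iu_j'-u_ju_i')+O(\varepsilon^3),
$$
with the remainder bound valid for every derivative in $y$. This gives the first claim. Integrating along the flow gives
$$
D:=\psi\circ H-\psi=\varepsilon^2\Omega_u\psi+\varepsilon^3R,
$$
with $R$ uniformly bounded in $C^1$.

Apply the same expansion to the function $\Omega_u\psi$ and the reversed loop, whose transport is $H^{-1}$ and whose areas are $-a_{ij}(u)$. Since $R-R\circ H^{-1}=O(\varepsilon^2)$, we obtain
$$
\psi\circ H+\psi\circ H^{-1}-2\psi=D-D\circ H^{-1}=\varepsilon^4\Omega_u^2\psi+O(\varepsilon^5).
$$
By reversal invariance, $H$ and $H^{-1}$ have the same law. Taking expectations proves (14). ∎

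## References

[1] Y. Ding, J. Lavaei, and M. Arcak, "Time-variation in online nonconvex optimization enables escaping from spurious local minima," *IEEE Trans. Autom. Control*, vol. 68, pp. 156–171, 2023. Statement numbers refer to arXiv:1912.00561.

[2] S. Fattahi, C. Josz, Y. Ding, R. Mohammadi, J. Lavaei, and S. Sojoudi, "On the absence of spurious local trajectories in time-varying nonconvex optimization," arXiv:1905.09937.

[3] J. Mulvaney-Kemp, S. Fattahi, and J. Lavaei, "Smoothing property of load variation promotes finding global solutions of time-varying optimal power flow," *IEEE Trans. Control Netw. Syst.*, 2021.

[4] Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, "Running primal-dual gradient method for time-varying nonconvex problems," arXiv:1812.00613.

[5] M. Vaquero and J. Cortés, "On the regularization of primal-dual dynamics in time-dependent nonconvex optimization," arXiv:2610.19916.

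[6] C. Kiers and C. K. R. T. Jones, "On conditions for rate-induced tipping in multi-dimensional dynamical systems," arXiv:1810.02808.

[7] P. W. Michor and D. Mumford, "Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms," *Doc. Math.*, vol. 10, 2005.

[8] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, 1983.

[9] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[10] R. L. Foote, "Geometry of the Prytz planimeter," *Rep. Math. Phys.*, vol. 42, 1998.

[11] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, vol. 22, 1972.

[12] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. IEEE Conf. Decision and Control*, 1991.

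[13] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[14] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.

[15] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
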